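\documentclass[prx,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \vert}
\newcommand{\braket}[2]{\langle #1 \vert #2 \rangle}
\newcommand{\Relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Proving the Universality of Randomised Circuits through One-Dimensional Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging over randomised circuits lets a variational quantum algorithm express more states without using more gates. Yang \textit{et al.} introduced such an average, guided by a rectifier neural network, and stated a universal approximation theorem for it: if the circuit states span the Hilbert space, the average can approximate every state. Their argument rests on the universal approximation theorem for neural networks. In this work, we give a short proof that uses no approximation theorem. Finitely many small cubes in $\mathbb{R}^K$ are determined by $K+1$ one-dimensional projections, so the network can be written down in one formula, and dominated convergence completes the proof. The argument needs neither a compact parameter space nor a gradient bound. It also shows that $3d(K+1)$ hidden neurons suffice at every accuracy, where $d$ is the Hilbert-space dimension and $K$ is the number of circuit parameters.
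\end{abstract}

\maketitle

\section{Introduction}

Noise limits the number of gates that a quantum computer can apply reliably. Variational quantum algorithms respond to this limit by searching among the states of a shallow parameterised circuit~\cite{peruzzo,cerezo}. The search can succeed only if the circuit is able to express a state near the solution.

Yang \textit{et al.}~\cite{yang} proposed to enlarge the set of available states by drawing the circuit parameters at random. An artificial neural network (ANN) assigns a probability and a phase to each circuit, and the variational wavefunction is the resulting average. Their central result on expressive power is a \textit{universal approximation theorem} (Theorem~4 of Ref.~\cite{yang}): if the circuit states span the Hilbert space, a rectifier ANN with one hidden layer suffices to approximate any state. They expand the target in circuit states, smooth the expansion into a continuous function, and approximate the logarithm of this function by the general density theorem for ANNs~\cite{cybenko,leshno}. Universality has also been studied for other quantum models~\cite{gonon,tran}, but we know of no other proof for this one.

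In this work, we show that the density theorem is unnecessary. We keep the first step of Ref.~\cite{yang}, the expansion in finitely many circuit states. After this step, the network only has to place prescribed weights near finitely many points and suppress everything else. Piecewise-linear functions of one variable do both jobs, and a rectifier layer represents them exactly.

The ingredients have precedents. Identifying a finite set from projections, with the last direction chosen after the others, is familiar in discrete tomography~\cite{edelsbrunner,gardner}. Interpolating finite data along a generic line is the method of Zhang \textit{et al.}~\cite{zhang}. Restricted Boltzmann machines are likewise known to express distributions and wavefunctions on bit strings with a size linear in the support~\cite{leroux,clark}. For a single point, a penalty built from coordinate distances appears in the low-cost analysis of Ref.~\cite{yang}. Our contribution is to combine these ideas into a direct proof for the random-circuit wavefunction. None of the cited results is assumed.

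We obtain three results. Firstly, we prove the universal approximation theorem, with weaker regularity conditions and an explicit width (Theorem~\ref{the:UAT}). This is the purpose of the paper, and the whole proof is Appendix~\ref{app:UAT}. Secondly, we read off from the same construction the best normalisation factor with which a given state can be approximated. Lastly, for completeness, we give a compact derivation of the two Hamiltonian-ansatz theorems of Ref.~\cite{yang}. That derivation is independent of the rest and uses known methods.

\section{Variational quantum-circuit Monte Carlo}

This section recalls the model of Ref.~\cite{yang} and fixes the notation.

\subsection{Preliminaries}

\subsubsection{Sample space}

Let $\calH$ be a Hilbert space of finite dimension $d$. A circuit with parameters $\theta$ in a Borel set $\Theta\subseteq\mathbb{R}^K$ prepares a normalised state $\ket{\phi(\theta)}\in\calH$. The sample space is $\Omega=\{\ket{\phi(\theta)}:\theta\in\Theta\}$. Integrals over $\theta$ run over $\Theta$ with the Lebesgue measure. (The proof of Theorem~\ref{the:UAT} also applies unchanged to any finite Borel measure.)

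We understand a parameter space to contain only points that the integral can detect: every neighbourhood of a point of $\Theta$ meets $\Theta$ in positive measure. This holds for $[0,2\pi]^K$, for $\mathbb{R}^K$ and for the closure of any open set. The convention is implicit in Ref.~\cite{yang}, whose proof places unit mass near each chosen point. It excludes no wavefunction, since the undetectable points form a null set and can be deleted. It is also necessary for the spanning condition to imply universality. For example, if $\Theta=[0,1]\cup\{2\}$ and the circuit prepares $\ket{0}$ on $[0,1]$ and $\ket{1}$ at $2$, every Lebesgue average is a multiple of $\ket{0}$.

\subsubsection{Guiding function}

A rectifier ANN with $L$ hidden neurons computes $\Relu(w_l\cdot\theta+b_l)$ for $l=1,\ldots,L$, where $\Relu(s)=\max\{0,s\}$. Its two outputs $A$ and $B$ are real affine combinations of these values. Equivalently, $-A+iB$ is an arbitrary complex affine combination of them. We write $\lambda$ for the list of all weights and biases. The guiding function is
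\begin{equation}
\alpha(\theta;\lambda)=W(A)e^{iB}F(\theta),
\end{equation}
with a fixed function $W\geq 0$ and a fixed prior $F$. Except for the Hamiltonian ansatz, we take $W(A)=e^{-A}$ and $F=1$, so that $\alpha=e^{-A+iB}$.

\subsection{General formalism}

Whenever $C(\lambda)=\int d\theta\,\abs{\alpha(\theta;\lambda)}$ is finite and non-zero, the network defines the wavefunction
\begin{equation}
\ket{\psi(\lambda)}=\frac{1}{C(\lambda)}\int d\theta\,\alpha(\theta;\lambda)\ket{\phi(\theta)}.
\label{eq:psi}
\end{equation}
If this vector is non-zero, $\ket{\widetilde{\psi}(\lambda)}$ denotes its normalisation.

The normalisation factor $\braket{\psi(\lambda)}{\psi(\lambda)}$ is at most one. It serves as the measure of time cost in Ref.~\cite{yang}, because a smaller factor calls for more Monte Carlo samples. Accordingly, for $x>0$ we let $\calV_x$ be the set of states $\ket{\widetilde{\psi}(\lambda)}$ with $\braket{\psi(\lambda)}{\psi(\lambda)}\geq x$. All widths are allowed unless $L$ is specified.

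\section{Results on the expressive power}

\subsection{High-cost limit: Universal approximation theorem}

Theorem~4 of Ref.~\cite{yang} assumes that $\Omega$ spans $\calH$, that $\Theta$ is compact and that $\ket{\phi(\theta)}$ has a finite gradient. It concludes that Eq.~(\ref{eq:UAT}) below holds for some width $L$. The following theorem contains that statement, and we prove it in Appendix~\ref{app:UAT}.

\begin{theorem}\label{the:UAT}
Let $W(A)=e^{-A}$ and $F=1$, and let $\ket{\phi(\theta)}$ be continuous in $\theta$. If $\Omega$ spans $\calH$, then for every normalised $\ket{\varphi}\in\calH$ and every $\epsilon>0$, there is a rectifier ANN with $L\leq 3d(K+1)$ hidden neurons such that
\begin{equation}
\norm{\ket{\widetilde{\psi}(\lambda)}-\ket{\varphi}}_2<\epsilon.
\label{eq:UAT}
\end{equation}
More precisely, whether or not $\Omega$ spans $\calH$, suppose that
\begin{equation}
\ket{\varphi}=\sum_{j=1}^m\beta_j\ket{\phi(\theta_j)}
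\label{eq:expansion}
\end{equation}
with distinct $\theta_j\in\Theta$ and non-zero $\beta_j\in\mathbb{C}$. Then $\ket{\varphi}/\sum_j\abs{\beta_j}$ is a limit of vectors $\ket{\psi(\lambda)}$ with $L\leq 3m(K+1)$.
\end{theorem}

\subsubsection{ANN configuration}

Surround each $\theta_j$ by a small cube, and let $Q$ be the union of these cubes. Testing the $K$ coordinates of $\theta$ separately confines $\theta$ to a finite grid of cubes that contains $Q$. Along a generic direction $v_0$, the cubes of this grid project onto disjoint intervals. One further test therefore decides whether $\theta$ lies in $Q$, and in which cube.

With $v_1,\ldots,v_K$ the coordinate directions, the guiding function is
\begin{equation}
\alpha=\exp\Big[f(v_0\cdot\theta)-\tau\sum_{k=0}^K\dist(v_k\cdot\theta,\,v_k\cdot Q)\Big].
\end{equation}
Here $v\cdot Q=\{v\cdot\theta:\theta\in Q\}$. For large $\tau$, the sum suppresses all parameters outside $Q$. The piecewise-linear function $f$ sets the magnitude and phase on each cube.

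\subsubsection{Comparison with the earlier proof}

After Eq.~(\ref{eq:expansion}), the proof in Ref.~\cite{yang} has four steps. It forms a smoothed function $\beta_\tau(\theta)\propto\sum_j\beta_je^{-\tau\norm{\theta-\theta_j}_1}$, with an error controlled by the gradient. It passes to $\ln\abs{\beta_\tau}$ and $\arg\beta_\tau$. It approximates these two functions uniformly by the density theorem, using compactness. Finally, it carries the errors through the exponential and the integral.

The second step has a gap, because the two functions need not be continuous. For instance, if $m=2$ and $\beta_1=-\beta_2$, then $\beta_\tau$ vanishes midway between $\theta_1$ and $\theta_2$ for every $\tau$. That route therefore needs a further argument.

The present proof takes logarithms only of $m$ non-zero numbers. Its exponent is exactly a network, so there is no density theorem to invoke and no approximation error to carry.

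\subsection{Low-cost limit and power-cost trade-off}

The second statement of Theorem~\ref{the:UAT} also gives the time cost: the normalisation factor tends to $(\sum_j\abs{\beta_j})^{-2}$. To optimise over expansions, define for any vector in the span of $\Omega$
\begin{equation}
\norm{\varphi}_\Omega=\inf\Big\{\sum_j\abs{\beta_j}:\ket{\varphi}=\sum_j\beta_j\ket{\phi(\theta_j)}\Big\},
\end{equation}
where the sums are finite. This is the atomic norm associated with $\Omega$~\cite{atomic}. When $\Omega$ is the set of stabiliser states, its square is the stabiliser extent~\cite{extent}.

\begin{proposition}\label{pro:cost}
Let $W(A)=e^{-A}$ and $F=1$, and let $\ket{\phi(\theta)}$ be continuous.

i) For $x<1$, every state of $\Omega$ lies in the closure of $\calV_x$, already with $L=2K$.

ii) A normalised state $\ket{\varphi}$ in the span of $\Omega$ lies in the closure of $\calV_x$ if $x<\norm{\varphi}_\Omega^{-2}$, and does not if $x>\norm{\varphi}_\Omega^{-2}$.
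\end{proposition}

Appendix~\ref{app:cost} contains the proof. Part i) is Theorem~3 of Ref.~\cite{yang}, so one construction covers both the low-cost and the high-cost limit.

\subsection{Hamiltonian ansatz: Energy error, time cost and circuit depth}

Let $H=\sum_{j=1}^{N_H}h_j\sigma_j$, with Pauli operators $\sigma_j$, real $h_j$ and $h_{tot}=\sum_j\abs{h_j}>0$. Let $\ket{\Psi_g}$ be a ground state, $E_g$ its energy and $\Delta\geq0$ the gap to the next eigenvalue, counted with multiplicity. The ansatz is
\begin{align}
\ket{\phi(\theta)}&=R(\omega_{N_T})\cdots R(\omega_1)\ket{\Psi_0},\\
R(\omega_l)&=e^{-i\sigma_{N_H}\omega_{l,N_H}}\cdots e^{-i\sigma_1\omega_{l,1}},
\end{align}
where $\theta=(t,\omega_1,\ldots,\omega_{N_T})$ includes a spare real parameter $t$. We assume $p_g=\abs{\braket{\Psi_g}{\Psi_0}}^2>0$. The energy error $\epsilon_g(\calV_x)$ is the infimum of $\bra{\widetilde\psi}H\ket{\widetilde\psi}-E_g$ over $\calV_x$.

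With $q(y)=2e^y-1-2y$, define
\begin{align}
c(\tau)&=\int_{-\infty}^{\infty}du\,e^{-u^2/2}\,q\Big(\frac{h_{tot}\tau\abs{u}}{N_T}\Big)^{N_T},\\
\eta(\tau)&=\frac{1-p_g}{p_g}\max_{z\geq\Delta}ze^{-z^2\tau^2}.
\end{align}
As $\tau$ runs from $0$ to $\infty$, $c$ increases continuously and strictly from $\sqrt{2\pi}$ to $\infty$. The maximum in $\eta$ is attained at $z=\max\{\Delta,(\sqrt2\tau)^{-1}\}$. The function $\eta$ is non-increasing and at most $(1-p_g)/(\sqrt{2e}\,p_g\tau)$. Theorems~5 and~6 of Ref.~\cite{yang} can then be stated together.

\begin{theorem}\label{the:ansatz}
Let $L\geq2$ and $W(A)=e^{-A^2/2}$. There is a prior $F$ such that, for all $0<x<p_g$,
\begin{equation}
\epsilon_g(\calV_x)\leq\eta(\tau),\qquad \tau=c^{-1}\Big(\sqrt{2\pi p_g/x}\Big).
\label{eq:energy}
\end{equation}
The bound tends monotonically to zero as $x\to0$. Moreover, if $\tau_\epsilon>0$ satisfies $\eta(\tau_\epsilon)\leq\epsilon$, then $\epsilon_g(\calV_x)\leq\epsilon$ whenever
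\begin{equation}
N_T\geq\frac{4h_{tot}^2\tau_\epsilon^2}{1-x/p_g}.
\label{eq:depth}
\end{equation}
In particular, $N_T=O(1/\epsilon^2)$ suffices.
\end{theorem}

The proof in Appendix~\ref{app:ansatz} follows the Gaussian-projection argument of Ref.~\cite{yang}. It is shorter only because we take the prior from the zeroth-order leading-order-rotation formula~\cite{lor,huo}, which avoids expanding the Trotter error.

\section{Conclusions}

We have proved the universal approximation theorem for randomised circuits from $K+1$ projections and dominated convergence. The network is explicit, and its width is independent of the accuracy. For a near-optimal expansion of the target, its normalisation factor approaches the best possible value. These are statements about expressive power only. The width bound grows with the Hilbert-space dimension, the weights grow as the error decreases, and we make no claim that training finds them.

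\appendix

\section{Proof of Theorem~\ref{the:UAT}}
\label{app:UAT}

\begin{proof}
If $\Omega$ spans $\calH$, every state has an expansion~(\ref{eq:expansion}) with $m\leq d$. Normalisation is continuous at non-zero vectors, so it suffices to prove the second statement.

\textit{Cubes.} Let $G$ be the finite grid of points whose $k$th coordinate is, for each $k$, the $k$th coordinate of some $\theta_j$. Avoiding finitely many hyperplanes, choose $v_0\in\mathbb{R}^K$ such that the numbers $v_0\cdot g$, $g\in G$, are distinct. For all small $r>0$, the cubes $g+[-r,r]^K$, $g\in G$, then have disjoint images under $\theta\mapsto v_0\cdot\theta$. Let $Q_j$ be the cube centred at $\theta_j$, let $Q=\bigcup_jQ_j$, and let $v_1,\ldots,v_K$ be the standard basis. The function
\begin{equation}
D(\theta)=\sum_{k=0}^K\dist(v_k\cdot\theta,\,v_k\cdot Q)
\end{equation}
vanishes exactly on $Q$. Indeed, if $D(\theta)=0$, the terms $k\geq1$ place $\theta$ in one of the grid cubes, and the term $k=0$ forces this cube to be some $Q_j$.

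\textit{Network.} Let $\mu_j>0$ be the measure of $Q_j\cap\Theta$. Let $f:\mathbb{R}\to\mathbb{C}$ equal a fixed logarithm of $\beta_j/\mu_j$ on the interval $v_0\cdot Q_j$, interpolate linearly between consecutive intervals, and stay constant beyond the outermost ones. Take
\begin{equation}
-A+iB=f(v_0\cdot\theta)-\tau D(\theta).
\label{eq:network}
\end{equation}
This is a sum of $K+1$ continuous piecewise-linear functions, one of each variable $s=v_k\cdot\theta$. Since $v_k\cdot Q$ is a union of at most $m$ disjoint intervals, each function has at most $3m-1$ breakpoints, namely the endpoints of these intervals and the midpoints of the gaps. By matching slopes, a continuous piecewise-linear function with breakpoints $s_1<\cdots<s_p$ can be written as
\begin{equation}
a+a_0\Relu(s_1-s)+\sum_{l=1}^pa_l\Relu(s-s_l).
\end{equation}
Hence Eq.~(\ref{eq:network}) is realised with $L\leq3m(K+1)$.

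\textit{Limit.} On $Q_j$ we have $\alpha=\beta_j/\mu_j$, while outside $Q$ we have $\alpha\to0$ as $\tau\to\infty$. For $\tau\geq1$, $\abs{\alpha}$ is at most a constant times $e^{-D}$, which is integrable because $D(\theta)\geq\norm{\theta}_1-\mathrm{const}$. Dominated convergence gives $C(\lambda)\to\sum_j\abs{\beta_j}$ and
\begin{equation}
\ket{\psi(\lambda)}\to\frac{1}{\sum_j\abs{\beta_j}}\sum_{j=1}^m\frac{\beta_j}{\mu_j}\int_{Q_j\cap\Theta}d\theta\,\ket{\phi(\theta)}.
\end{equation}
As $r\to0$, the average of $\ket{\phi(\theta)}$ over $Q_j\cap\Theta$ tends to $\ket{\phi(\theta_j)}$ by continuity. The right-hand side therefore tends to $\ket{\varphi}/\sum_j\abs{\beta_j}$.
\end{proof}

\section{Proof of Proposition~\ref{pro:cost}}
\label{app:cost}

\begin{proof}
i) Take $m=1$ and $\beta_1=1$ in Appendix~\ref{app:UAT}. The normalisation factor tends to one. The grid is a single point, so we may take $v_0=0$, and the $k=0$ part of Eq.~(\ref{eq:network}) is a constant. Each of the other $K$ terms uses two neurons, because $\dist(s,[a,b])=\Relu(a-s)+\Relu(s-b)$.

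ii) If $x<\norm{\varphi}_\Omega^{-2}$, choose an expansion with $(\sum_j\abs{\beta_j})^{-2}>x$. Merging repeated points and deleting zero terms preserves this inequality, and Theorem~\ref{the:UAT} applies. Conversely, $\norm{\cdot}_\Omega$ is a norm on the finite-dimensional span of $\Omega$, and $\norm{\phi(\theta)}_\Omega\leq1$. The triangle inequality in Eq.~(\ref{eq:psi}) gives $\norm{\psi(\lambda)}_\Omega\leq1$. Thus $\norm{\cdot}_\Omega\leq x^{-1/2}$ on $\calV_x$, and hence on its closure.
\end{proof}

\section{Proof of Theorem~\ref{the:ansatz}}
\label{app:ansatz}

\begin{proof}
\textit{Prior.} Put $y=h_{tot}\abs{t}$ and expand $e^{-iHt}$ in its Taylor series. The first two terms are
\begin{equation*}
\openone-iHt=\sqrt{1+y^2}\sum_j\frac{\abs{h_j}}{h_{tot}}e^{-i\sgn(h_jt)\arctan(y)\sigma_j},
\end{equation*}
and each rotation here has the form $R(\omega)$. The term of order $k\geq2$ is a combination of products of the $\sigma_j$, with coefficients of total modulus $y^k/k!$. Pauli operators commute up to sign, $\sigma_j^2=\openone$ and $e^{-i\sigma_j\pi/2}=-i\sigma_j$. Each product is therefore a phase times $R(\omega)$ with $\omega\in\{0,\pi/2\}^{N_H}$. We obtain $e^{-iHt}=\sum_sa_s(t)R(\omega^{(s)}(t))$ with
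\begin{equation}
\sum_s\abs{a_s(t)}=\sqrt{1+y^2}+e^y-1-y\leq q(y),
\end{equation}
where we used $\sqrt{1+y^2}\leq1+y^2/2\leq e^y-y$. Take
\begin{equation}
F(\theta)=\prod_{l=1}^{N_T}\sum_sa_s(t)\,\delta\big(\omega_l-\omega^{(s)}(t)\big).
\end{equation}

\textit{Projection.} The two neurons $\Relu(\pm t)$ realise $A=N_Tt/\tau$ and $B=E_gN_Tt$. Integrating first over the $\omega_l$ and then over $u=N_Tt/\tau$ gives $C(\lambda)\leq\tau c(\tau)/N_T$ and
\begin{align}
C(\lambda)\ket{\psi(\lambda)}&=\frac{\tau}{N_T}\int du\,e^{-u^2/2}e^{-i(H-E_g)\tau u}\ket{\Psi_0}\notag\\
&=\frac{\sqrt{2\pi}\,\tau}{N_T}e^{-(H-E_g)^2\tau^2/2}\ket{\Psi_0}.
\end{align}
The ground-state component alone shows that $\braket{\psi(\lambda)}{\psi(\lambda)}\geq2\pi p_g/c(\tau)^2=x$. Complete $\ket{\Psi_g}$ to an orthonormal eigenbasis. Let $z_\nu\geq\Delta$ be the excitation energies of the other basis states and $p_\nu$ their weights in $\ket{\Psi_0}$. Since $\sum_\nu p_\nu=1-p_g$, the energy error is
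\begin{equation}
\frac{\sum_\nu p_\nu z_\nu e^{-z_\nu^2\tau^2}}{p_g+\sum_\nu p_\nu e^{-z_\nu^2\tau^2}}\leq\eta(\tau).
\end{equation}
This proves Eq.~(\ref{eq:energy}). As $x$ decreases to zero, $\tau$ increases to infinity, so the bound tends monotonically to zero.

\textit{Depth.} For $0\leq y\leq1$ we have $q(y)\leq1+2(e-2)y^2$, and for $y\geq1$ we have $q(y)\leq2e^y\leq e^{2y}$. In both cases $q(y)\leq e^{2y^2}$. Under Eq.~(\ref{eq:depth}), a Gaussian integral gives
\begin{equation}
c(\tau_\epsilon)^2\leq\frac{2\pi}{1-4h_{tot}^2\tau_\epsilon^2/N_T}\leq\frac{2\pi p_g}{x}=c(\tau)^2.
\end{equation}
Hence $\tau\geq\tau_\epsilon$ and $\eta(\tau)\leq\epsilon$. Since $\eta(\tau)=O(1/\tau)$, we can choose $\tau_\epsilon=O(1/\epsilon)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{peruzzo} A. Peruzzo \textit{et al.}, A variational eigenvalue solver on a photonic quantum processor, Nat. Commun. \textbf{5}, 4213 (2014).

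\bibitem{cerezo} M. Cerezo \textit{et al.}, Variational quantum algorithms, Nat. Rev. Phys. \textbf{3}, 625 (2021).

\bibitem{yang} Y. Yang, Z. Zhang, A. Wang, X. Xu, X. Wang, and Y. Li, Maximising quantum-computing expressive power through randomised circuits, arXiv:2312.01947 (2023).

\bibitem{cybenko} G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Syst. \textbf{2}, 303 (1989).

\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Netw. \textbf{6}, 861 (1993).

\bibitem{gonon} L. Gonon and A. Jacquier, Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs, arXiv:2307.12904 (2023).

\bibitem{tran} Q. H. Tran, K. Chinzei, Y. Endo, and H. Oshima, Latent-conditioned parameterized quantum circuits as universal approximators for distributions over quantum states, arXiv:2605.28690 (2026).

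\bibitem{edelsbrunner} H. Edelsbrunner and S. S. Skiena, Probing convex polygons with X-rays, SIAM J. Comput. \textbf{17}, 870 (1988).

\bibitem{gardner} R. J. Gardner and P. Gritzmann, Discrete tomography: Determination of finite sets by X-rays, Trans. Amer. Math. Soc. \textbf{349}, 2271 (1997).

\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, Understanding deep learning requires rethinking generalization, arXiv:1611.03530 (2016), Theorem~1.

\bibitem{leroux} N. Le Roux and Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, Neural Comput. \textbf{20}, 1631 (2008).

\bibitem{clark} S. R. Clark, Unifying neural-network quantum states and correlator product states via tensor networks, arXiv:1710.03545 (2017), Appendix~B.

\bibitem{atomic} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. \textbf{12}, 805 (2012).

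\bibitem{extent} S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, and M. Howard, Simulation of quantum circuits by low-rank stabilizer decompositions, Quantum \textbf{3}, 181 (2019).

\bibitem{lor} Y. Yang, B.-N. Lu, and Y. Li, Accelerated quantum Monte Carlo with mitigated error on noisy quantum computer, PRX Quantum \textbf{2}, 040361 (2021).

\bibitem{huo} M. Huo and Y. Li, Error-resilient Monte Carlo quantum simulation of imaginary time, arXiv:2109.07807 (2021), Sec.~2.4.2.

\end{thebibliography}

\end{document}
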